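# Diagonals of Partial DC Functions: A Characterization in Two Real Variables and Exact Smoothness Thresholds for k Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Copying the variable turns the minimization of a function $\varphi$ into a problem in $k$ blocks. We ask which functions arise as diagonals $\varphi(x)=f(x,\dots,x)$ of finite-valued partial DC functions. Two classes are considered: differences of two blockwise convex functions, and the larger class of functions having a separate DC decomposition in each block, with locally bounded components.

For two real variables, we prove that both classes have the same diagonals. We characterize these diagonals by the finiteness of an explicit mean variation, and also by an expansion into smooth bumps.

For $k\ge2$ blocks in $\mathbb R^n$, we find all concave moduli $\omega$ for which every $C^{1,\omega}$ function is a diagonal on the unit cube. For both classes, the condition is Dini's if $k=2$, and $\omega(r)=O(1/\log\cdots\log(1/r))$, with $k-1$ logarithms, if $k\ge3$. Hence every additional block yields new objectives, and some $C^1$ objective is not reached with any number of blocks. An application to the alternating DC algorithm is given.

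**Keywords:** DC function, partial DC program, partially convex function, diagonal, divided difference, modulus of continuity

**Mathematics Subject Classification.** 90C26, 26B25, 26A45, 49J52

## 1 Introduction

DC programming deals with differences of convex functions, and much of its appeal comes from the size of this class (see [4], [9]). Two classical facts measure that size. A function of one real variable is DC exactly when it is a primitive of a function of locally bounded variation. In any dimension, a Lipschitz gradient guarantees a DC decomposition, whereas a Hölder gradient does not.

Le Thi, Huynh and Pham Dinh [8] extended the DC algorithm to objectives $f(x,y)$ that are DC in each block. They treated two classes. In the first, $f=g-h$ with $g,h$ convex in each block. In the second, each block has its own decomposition. Fatemi, Maskan, Yurtsever and Sra [3] studied the second class with any number of blocks, and showed that its decompositions can be much shorter than ordinary ones.

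How much further does partial DC programming reach? A problem without block structure acquires one when its variable is copied:
$$\inf_{x}\varphi(x)=\inf\{f(x^1,\dots,x^k):\ x^1=\dots=x^k\},\qquad\text{where }\varphi(x)=f(x,\dots,x).$$
We call $\varphi$ the *diagonal* of $f$. In this work we establish counterparts of the two classical facts for diagonals. Throughout, DC components are finite-valued and locally bounded.

The first result (Theorem 3.1) concerns two real variables. A function $\varphi:\mathbb R\to\mathbb R$ is a diagonal, for either class, if and only if
$$\sup_{x_1<\dots<x_M}\ \frac1M\sum_{i<j<p<q}\frac{(x_j-x_i)(x_q-x_p)\,|\varphi[x_i,x_j,x_p,x_q]|}{(q-i)^3}<\infty \tag{1}$$
on each compact interval. The brackets denote divided differences. Thus the two classes of [8], although different, have the same diagonals.

The second result (Theorem 4.1) holds for any $k\ge2$ blocks of any dimension. It gives the exact modulus of continuity of the gradient that guarantees a representation on a cube. The threshold is again the same for both classes, and from three blocks on each new block adds one logarithm.

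Earlier work on diagonals concerns partially *convex* functions. Tartar [13] asked for their description in two real variables. Kurka and Pokorný [7] gave necessary conditions, sufficient conditions, and a complete answer for concave diagonals. Kirchheim and Kristensen [6] proved a convexity theorem that excludes concave corners for any number of variables. These obstructions are one-sided and do not survive subtraction: $-|t|$ is excluded, yet it is DC. To our knowledge, no characterization or sharp threshold was known for either partial DC class.

Several tools are borrowed. Dini-type sufficient conditions in two real variables, and the use of envelopes of model functions, go back to [7]. Our two-block model function is Burkholder's [1]. The idea of moving one variable far from the others comes from [6]. The main step of Theorem 3.1 combines gluing in the manner of Whitney [15] with a random search tree [11] and a minimax argument.

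Section 2 contains definitions and elementary estimates. Section 3 proves the characterization, and Section 4 the thresholds. Section 5 applies the two-block construction to the algorithm of [8].

## 2 Preliminaries

We write $s_+=\max\{s,0\}$. For an interval $I$, $|I|$ is its length and $3I$ is the concentric interval three times as long. The letter $C$ denotes constants that may change from line to line.

### 2.1 Partial DC functions

A function on $(\mathbb R^n)^k$ is *partially convex* if it is convex in each of the $k$ blocks separately.

**Definition 2.1** *A function $f:(\mathbb R^n)^k\to\mathbb R$ is* partial DC *if $f=g-h$ with $g,h$ finite and partially convex. It is* generalized partial DC *if, for each $i$, $f=g_i-h_i$, where $g_i,h_i:(\mathbb R^n)^k\to\mathbb R$ are locally bounded and convex in the $i$-th block.*

Finite partially convex functions are locally Lipschitz [2, Theorem 2.31], so the first class lies in the second. Hypothesis (H) of [8] asks that the components be continuous in the frozen variable. For finite components this implies joint continuity [10, Theorem 10.7], and hence local boundedness. Finiteness cannot be dropped: for any $\varphi$, the function equal to $\varphi(x)$ when $x=y$ and to $+\infty$ otherwise is partially convex.

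The two classes differ even for $C^1$ functions, as the following example shows (compare the construction in [14]).

**Example 2.1** Let $\beta$ be smooth and supported in $[-1,1]^2$, with $\int|\partial_x^2\beta(x,0)|\,dx=1$. Put
$$f(x,y)=\sum_{i\ge10}i^{-1}4^{-i}\beta\big(4^i(x-1/i),\,4^i(y-2^{-i})\big).$$
Each horizontal or vertical line meets at most one bump. The function $h_1(x,y)=\int(x-s)_+|\partial_x^2f(s,y)|\,ds$ is continuous, and $h_1$ and $f+h_1$ are convex in $x$. The same construction works in $y$, so $f$ is generalized partial DC.

Suppose that $f=g-h$ with $g,h$ partially convex, and put $w=g+h$. Then $w\pm f$ are partially convex. Hence the second difference of $w(\cdot,2^{-i})$ at $1/i$, with step $\delta_i=1/(4i^2)$, is at least $(\delta_i-4^{-i})/i$. Since $w$ is locally Lipschitz, the same difference of $w(\cdot,0)$ is at least $\delta_i/(2i)$ for large $i$. The slope of $w(\cdot,0)$ therefore increases by at least $1/(2i)$ on each of the disjoint intervals $(1/i-\delta_i,1/i+\delta_i)$. This is impossible.

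Let $\mathcal F_k$ be the set of functions on $\mathbb R^k$ whose restriction to every line parallel to an axis is 1-Lipschitz and has a derivative of total variation at most 1.

**Lemma 2.1** *Let $\varphi$ be the diagonal of a generalized partial DC function $f$, let $e\in\mathbb R^n$, and let $J$ be a compact interval. There are $L>0$ and $F\in\mathcal F_k$ such that $\varphi(te)=LF(t,\dots,t)$ on $J$.*

*Proof.* A bound for a convex function on a fixed neighborhood of $J$ controls its derivative on $J$, and hence the variation of that derivative. Let $\pi$ be the projection onto $J$, and take $F(t_1,\dots,t_k)=f(\pi(t_1)e,\dots,\pi(t_k)e)/L$ with $L$ large. □

### 2.2 Divided differences

For $\varphi:\mathbb R\to\mathbb R$ and $a<b<c<d$, set
$$S_\varphi(a,b,c,d)=(b-a)(d-c)\,\varphi[a,b,c,d]=\varphi[a,c]-\varphi[b,c]-\varphi[a,d]+\varphi[b,d]. \tag{2}$$
This quantity is linear in $\varphi$ and vanishes on quadratic polynomials. Its absolute value is at most four times the Lipschitz constant of $\varphi$. It is additive in each pair of arguments: for $a<u<b<c<v<d$,
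$$\begin{aligned}S_\varphi(a,b,c,d)&=S_\varphi(a,u,c,d)+S_\varphi(u,b,c,d)\\&=S_\varphi(a,b,c,v)+S_\varphi(a,b,v,d).\end{aligned} \tag{3}$$
For a Lipschitz function $w$ we have $w[t,z]=\int_0^1w'(t+\theta(z-t))\,d\theta$. Consequently,
$$\text{the total variation of }z\mapsto w[t,z]\text{ on either side of }t\text{ is at most that of }w'. \tag{4}$$

**Lemma 2.2** *Let $\varphi$ be the diagonal of $F\in\mathcal F_2$. There are nonatomic measures $\nu_t$ on $\mathbb R$, each of mass at most 2, such that*
$$|S_\varphi(a,b,c,d)|\le\nu_a([c,d])+\nu_b([c,d])+\nu_c([a,b])+\nu_d([a,b]).$$

*Proof.* For $s<t$, write $\varphi[s,t]=A(s,t)+B(s,t)$, where
$$A(s,t)=\frac{F(s,t)-F(s,s)}{t-s},\qquad B(s,t)=\frac{F(t,t)-F(s,t)}{t-s}.$$
Let $\nu_t$ be the variation measure of $A(t,\cdot)$ on $(t,\infty)$ and of $B(\cdot,t)$ on $(-\infty,t)$. Its mass is at most 2 by (4). Substitution in (2) gives the inequality. □

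## 3 Diagonals of partial DC functions of two real variables

**Definition 3.1** *The* mean variation *$V(\varphi;J)$ of $\varphi$ on a compact interval $J$ is the supremum in (1), taken over all $M\ge4$ and all $x_1<\dots<x_M$ in $J$.*

Taking $M=4$ gives $|S_\varphi|\le108\,V(\varphi;J)$ on $J$. If the mean variation is finite on all compact intervals, then $\varphi$ is locally Lipschitz. Indeed, freezing three nodes in (2) shows that $\varphi$ is locally bounded, and freezing the two outer nodes then bounds $\varphi[b,c]$.

### 3.1 Approximation by quadratic polynomials

In this subsection $\varphi$ has finite mean variation on all compact intervals, and $V=V(\varphi;[-20,21])$. We approximate $\varphi$ by quadratics at all dyadic scales, so that the changes from scale to scale have a uniformly bounded sum at every point.

An *index* $\alpha$ consists of a radius $r_\alpha=2^{-j}$, where $j\ge0$ is its *level*, and a center $c_\alpha\in r_\alpha\mathbb Z$ such that $U_\alpha=(c_\alpha-4r_\alpha,c_\alpha+4r_\alpha)$ meets $[0,1]$. Write $\alpha\to\beta$ if $r_\beta=r_\alpha/2$. Put
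$$\|p\|_{t,r}=r^{-1}\max_{|x-t|\le r}|p(x)|.$$
For a family $P=(P_\alpha)$ of polynomials of degree at most two and $t\in[0,1]$, define
$$\mathcal E(P,t)=\sum_{\alpha:\ t\in U_\alpha}\frac{|P_\alpha(t)-\varphi(t)|}{r_\alpha}+\sum_{\alpha\to\beta:\ t\in U_\alpha\cap U_\beta}\|P_\alpha-P_\beta\|_{t,r_\beta}.$$

Fix $\kappa$ such that, for $0<r\le1$, every quadratic interpolating $\varphi$ at three $r$-separated points of $[-20,21]$ has coefficients bounded by $\kappa r^{-2}$. Let $\mathcal P$ be the set of families in which the coefficients of $P_\alpha$ are bounded by $\kappa r_\alpha^{-2}$. This set is convex, and compact in the product topology.

We first control $\mathcal E$ on average over a set $X=\{x_1<\dots<x_M\}\subset[0,1]$. Start from the two points $-20$ and $21$, and insert the points of $X$ in uniformly random order. A *cell* is an open interval between two points that are consecutive at some stage. A cell $Q$ meeting $X$ is split into two *children* by the first inserted point $u_Q$ of $X\cap Q$.

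For $x\in X\cap Q$, let $e(x,Q)$ be the value of $|S_\varphi|$ at $x$, $u_Q$ and the endpoints of $Q$, arranged in increasing order. Set $e(u_Q,Q)=0$.

**Lemma 3.1** *One has $\mathbb E\sum_Q\sum_{x\in X\cap Q}e(x,Q)\le330\,MV$.*

*Proof.* Fix $i<j<p<q$, and let $m=q-i\ge3$. The interval $(x_i,x_q)$ is a cell split by $x_j$ exactly when, among $x_i,\dots,x_q$, the two endpoints are inserted first and $x_j$ third. This has probability $2/((m+1)m(m-1))\le3/m^3$. The same holds for $x_p$. So cells with both endpoints in $X$ contribute at most $6MV$.

The interval $(-20,x_q)$ is a cell with probability $1/q$, and it contains $q-1$ points of $X$. Cells ending at $21$ are treated in the same way, and the initial cell contains $M$ points. The expected number of remaining terms is thus at most $3M$, and each is at most $108V$. □

**Lemma 3.2** *For every finite $X\subset[0,1]$ there is $P\in\mathcal P$ with $\sum_{t\in X}\mathcal E(P,t)\le C_0V|X|$, where $C_0$ is an absolute constant.*

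*Proof.* Choose $\rho$ uniformly in $[4,5]$, independently of the insertion order. Put
$$A_\alpha=[c_\alpha-\rho r_\alpha,\,c_\alpha+\rho r_\alpha],\qquad B_\alpha=[c_\alpha-12r_\alpha,\,c_\alpha+12r_\alpha].$$
Then $U_\alpha\subset A_\alpha\subset B_\alpha\subset(-20,21)$. Let $R_\alpha$ and $Q_\alpha$ be the smallest cells containing $A_\alpha$ and $B_\alpha$, respectively. For $x$ in a cell $Q$, let $T(Q,x)$ be the quadratic interpolating $\varphi$ at $x$ and at the endpoints of $Q$.

If $A_\alpha\cap X=\emptyset$, set $P_\alpha=0$. Otherwise, let $s_\alpha$ be the first inserted point of $A_\alpha$. By minimality of $R_\alpha$, this is the point that splits $R_\alpha$. Set
$$P_\alpha=T(Q_\alpha,s_\alpha).$$
The nodes are $7r_\alpha$-separated, so $P\in\mathcal P$.

Fix $t\in X$. It lies in at most eight intervals $U_\alpha$ of each level, and $T(Q_\alpha,t)$ equals $\varphi(t)$ at $t$. Therefore
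$$\mathcal E(P,t)\le\sum_{\alpha\to\beta}\|T(Q_\alpha,t)-T(Q_\beta,t)\|_{t,r_\beta}+C\sum_\alpha\|P_\alpha-T(Q_\alpha,t)\|_{t,r_\alpha}, \tag{5}$$
where only indices with $t\in U_\alpha$ and $t\in U_\beta$ occur.

*Step 1: the first sum.* For a pair in this sum, $B_\beta\subset B_\alpha$. So $Q_\beta$ is reached from $Q_\alpha$ by steps $Q\to Q'$ from a cell to a child. The endpoints of all these cells are at distance at least $8r_\beta$ from $t$.

If $Q=(a,d)$ and $Q'=(a,u)$, Newton's interpolation formula gives
$$T(Q,t)(x)-T(Q',t)(x)=S_\varphi(a,t,u,d)\,\frac{(x-a)(x-t)}{t-a}.$$
The norm $\|\cdot\|_{t,r_\beta}$ of this polynomial is at most $2e(t,Q)$. The case $Q'=(u,d)$ is symmetric.

A step $Q\to Q'$ is used by $(\alpha,\beta)$ only if $B_\beta\subset Q'$ and $B_\alpha\not\subset Q'$. This forces $4r_\alpha\le\operatorname{dist}(t,\partial Q')\le16r_\alpha$, which leaves a bounded number of pairs. Hence the first sum in (5) is at most $C\sum_{Q\ni t}e(t,Q)$.

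*Step 2: the second sum.* Terms with $s_\alpha=t$ vanish. Otherwise, write $Q_\alpha=(a,d)$ and $\{t,s_\alpha\}=\{b<c\}$. Then
$$P_\alpha(x)-T(Q_\alpha,t)(x)=(s_\alpha-t)\,S_\varphi(a,b,c,d)\,\frac{(x-a)(x-d)}{(b-a)(d-c)}.$$
We have $b-a\ge7r_\alpha$, $d-c\ge7r_\alpha$ and $c-b\le9r_\alpha$. So the fraction is at most 9 in absolute value when $|x-t|\le r_\alpha$.

For $x\in X\cap A_\alpha$, put
$$G_\alpha(x)=\sum_{Q:\ R_\alpha\subsetneq Q\subseteq Q_\alpha}e(x,Q).$$
Shrink $(a,d)$ from $Q_\alpha$ to $R_\alpha$, one cell at a time. By (3), passing from $Q$ to its child changes $S_\varphi(a,b,c,d)$ by $\pm e(b,Q)$ or $\pm e(c,Q)$. The final absolute value is $e(t,R_\alpha)$. Thus
$$\|P_\alpha-T(Q_\alpha,t)\|_{t,r_\alpha}\le9\,\frac{|t-s_\alpha|}{r_\alpha}\,e(t,R_\alpha)+81\big(G_\alpha(t)+G_\alpha(s_\alpha)\big). \tag{6}$$
For a fixed cell $Q$, the indices with $R_\alpha=Q$ have $s_\alpha=u_Q$ and $r_\alpha\ge|t-u_Q|/9$. Summing a geometric series, we see that the first terms in (6) add up to at most $C\sum_{Q\ni t}e(t,Q)$.

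*Step 3: the terms $G_\alpha$.* Condition on $\rho$ and on the insertions preceding $s_\alpha$. This determines the function $G_\alpha$, while $s_\alpha$ is uniform on $X\cap A_\alpha$. It follows that
$$\mathbb E\sum_\alpha\sum_{t\in X\cap U_\alpha}\big(G_\alpha(t)+G_\alpha(s_\alpha)\big)\le2\,\mathbb E\sum_\alpha\sum_{x\in X\cap A_\alpha}G_\alpha(x). \tag{7}$$

Now fix the insertion order, a cell $Q$, and $x\in X\cap Q$ with $x\ne u_Q$. Let $Q'$ be the child containing $x$, let $y$ be an endpoint of $Q'$ nearest to $x$, and put $\delta=|x-y|$. The term $e(x,Q)$ occurs for $\alpha$ on the right of (7) only if $x\in A_\alpha\subset Q'$ and $B_\alpha\not\subset Q'$. These conditions imply
$$|x-c_\alpha|\le\rho r_\alpha<|y-c_\alpha|,\qquad\delta\le17r_\alpha.$$
The first event has probability at most $\delta/r_\alpha$, and it is possible for at most eleven centers of each level. So the expected number of occurrences is bounded by an absolute constant.

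The three steps give $\mathbb E\sum_{t\in X}\mathcal E(P,t)\le C\,\mathbb E\sum_Q\sum_xe(x,Q)$. By Lemma 3.1, some realization of $P$ has the required property. □

**Lemma 3.3** *There is $P\in\mathcal P$ such that $\mathcal E(P,t)\le C_0V$ for all $t\in[0,1]$.*

*Proof.* Let $\mathcal E_m$ be $\mathcal E$ restricted to levels at most $m$. It is continuous and convex in $P$. It is also jointly lower semicontinuous in $(P,t)$, since the sets $U_\alpha$ are open and $\varphi$ is continuous.

Let $Y\subset[0,1]$ be finite, and let $\lambda_y=n_y/M$ be rational probability weights on $Y$. Replace each $y$ by $n_y$ distinct nearby points of $[0,1]$, apply Lemma 3.2, and let these points tend to $y$. Compactness and lower semicontinuity give
$$\min_{P\in\mathcal P}\sum_{y\in Y}\lambda_y\,\mathcal E_m(P,y)\le C_0V.$$
By continuity, this holds for all probability weights. The minimax theorem [12] now yields $P$ with $\max_{y\in Y}\mathcal E_m(P,y)\le C_0V$. So the closed sets $\{P:\mathcal E_m(P,t)\le C_0V\}$, indexed by $m$ and $t$, have the finite intersection property. Any common element proves the lemma. □

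### 3.2 The characterization

**Theorem 3.1** *For $\varphi:\mathbb R\to\mathbb R$, the following are equivalent.*

*(i) $\varphi$ is the diagonal of a partial DC function on $\mathbb R\times\mathbb R$.*

*(ii) $\varphi$ is the diagonal of a generalized partial DC function on $\mathbb R\times\mathbb R$.*

*(iii) $V(\varphi;J)<\infty$ for every compact interval $J$.*

*(iv) $\varphi=\sum_if_i$ pointwise, where each $f_i$ is a $C^2$ function supported in a compact interval $I_i$ of length at most 1, and the function*
$$\Lambda=\sum_i|I_i|\,\|f_i''\|_\infty\,\mathbf 1_{3I_i}$$
*is locally bounded.*

*Proof.* The implication (i) ⇒ (ii) was noted after Definition 2.1.

(ii) ⇒ (iii). By Lemma 2.1, we may assume that $\varphi$ is the diagonal of some $F\in\mathcal F_2$. Apply Lemma 2.2 to each term of the sum in (1), and split the intervals into the gaps $[x_l,x_{l+1}]$.

When $x_i$ is the first node and $l>i$, the total coefficient of $\nu_{x_i}([x_l,x_{l+1}])$ is at most
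$$\frac{(l-i)^2}{2}\sum_{q>l}(q-i)^{-3}\le\frac14.$$
When $x_j$ is the second node and $l>j$, the total coefficient of $\nu_{x_j}([x_l,x_{l+1}])$ is at most
$$(l-j)\sum_{i<j}\sum_{q>l}(q-i)^{-3}\le\frac12.$$
The other two nodes give the same bounds for gaps on their left. Each measure has mass at most 2, so $V(\varphi;J)\le3/2$.

(iii) ⇒ (iv). By translation and a locally finite partition of unity, it suffices to expand $\zeta\varphi$, where $\zeta$ is smooth and supported in $[1/4,3/4]$.

Take $P$ from Lemma 3.3. Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with integer translates summing to 1. Put $\chi_\alpha(t)=\chi((t-c_\alpha)/r_\alpha)$ and $\varphi_j=\sum_{r_\alpha=2^{-j}}\chi_\alpha P_\alpha$. Then $|\varphi_j-\varphi|\le C_0V2^{-j}$ on $[0,1]$. Hence
$$\zeta\varphi=\zeta\varphi_0+\sum_{\alpha\to\beta}f_{\alpha\beta},\qquad f_{\alpha\beta}=\zeta\chi_\alpha\chi_\beta\,(P_\beta-P_\alpha).$$
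A nonzero $f_{\alpha\beta}$ is supported in $I_\beta=[c_\beta-r_\beta,c_\beta+r_\beta]$, and $3I_\beta\subset U_\alpha\cap U_\beta$. By scaling and the equivalence of norms on quadratics,
$$|I_\beta|\,\|f_{\alpha\beta}''\|_\infty\le C\|P_\alpha-P_\beta\|_{t,r_\beta}\qquad(t\in3I_\beta).$$
For all but finitely many nonzero terms, $3I_\beta\subset[0,1]$. The bound on $\mathcal E(P,t)$ therefore shows that $\Lambda$ is bounded.

(iv) ⇒ (i). We first work on the half-plane $W=\{(x,y):x\le y\}$. Write $I_i=[c_i-r_i,c_i+r_i]$ and $\lambda_i=r_i\|f_i''\|_\infty$. Fix a smooth $\eta$ supported in $[-2,2]$ and equal to 1 on $[-1,1]$. Put
$$F_i(x,y)=f_i(x)\,\eta\Big(\frac{y-c_i}{r_i}\Big),\qquad H_i(x,y)=C_1\lambda_ir_i\Big(3+\frac{x-c_i}{r_i}\Big)_+^2\Big(3-\frac{y-c_i}{r_i}\Big)_+^2 .$$
The function $H_i$ is partially convex. Its two pure second derivatives are at least $2C_1\lambda_i/r_i$ on the support of $F_i$, while those of $F_i$ are bounded by $C\lambda_i/r_i$. So $H_i+F_i$ is partially convex for a suitable absolute constant $C_1$.

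On $W$, the functions $F_i$, $H_i$ and their first derivatives are bounded by $C\lambda_i\mathbf 1_{3I_i}(x)$. Therefore
$$g_0=\sum_i(H_i+F_i),\qquad h_0=\sum_iH_i$$
are finite and locally Lipschitz on $W$, and convex along its horizontal and vertical segments. Moreover, $g_0(t,t)-h_0(t,t)=\varphi(t)$.

Let $a\ge0$ be a convex nondecreasing function on $\mathbb R$. The function $(y-x)(a(y)+a(-x))$ is convex along the same segments and vanishes on the diagonal. Add it to $g_0$ and to $h_0$, and extend both sums to $\mathbb R^2$ symmetrically in $(x,y)$.

Along a horizontal or vertical line, convexity can now fail only at the crossing point $(t,t)$. There the added term raises the slope by $2(a(t)+a(-t))$, while the other terms lower it by an amount that is locally bounded in $t$. If $a$ is large enough and grows fast enough, both extensions are partially convex. Their difference has diagonal $\varphi$. □

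## 4 Several blocks in any dimension

A *modulus* is a continuous concave nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$. We write $\varphi\in C^{1,\omega}(\mathbb R^n)$ if $\varphi$ is differentiable and
$$\|\nabla\varphi(x)-\nabla\varphi(y)\|\le A\,\omega(\|x-y\|)$$
for some $A\ge0$ and all $x,y$. Set $\ell_0(s)=s$ and $\ell_{p+1}(s)=\log\ell_p(s)$ for large $s$. We consider the conditions
$$(C_2)\quad\int_0^1\frac{\omega(r)}{r}\,dr<\infty,\qquad\qquad(C_k)\quad\limsup_{r\downarrow0}\ \omega(r)\,\ell_{k-1}(1/r)<\infty\quad(k\ge3).$$
Let $K=[0,1]^n$. Denote by $\mathcal D_k$ and $\mathcal G_k$ the sets of restrictions to $K$ of the diagonals of partial DC and generalized partial DC functions on $(\mathbb R^n)^k$, respectively.

### 4.1 An obstruction on a Cantor set

Let $u=\sum_{m\ge0}a_mh_m$, where $h_m=2\cdot7^{-m-1}$ and the digits $a_m$ are independent and uniform on $\{0,1,2,3\}$. The point $u$ lies in the Cantor set obtained from $[0,1]$ by repeatedly keeping the first, third, fifth and seventh of seven equal parts. Its construction intervals of level $m$ have length $7^{-m}$.

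Let $u^{m,a}$ be $u$ with the digit $a_m$ replaced by $a$, and put
$$D_m(\varphi)=\mathbb E\,\big|S_\varphi(u^{m,0},u^{m,1},u^{m,2},u^{m,3})\big|.$$
These four nodes are equally spaced, so $S_\varphi$ is the third difference of $\varphi$ divided by $6h_m$.

**Lemma 4.1** *Let $k\ge2$, and let $\sigma_k(N)$ be the supremum of $N^{-1}\sum_{m<N}D_m(\varphi)$ over the diagonals $\varphi$ of functions in $\mathcal F_k$. Then $\sigma_k(N)=O(1/\ell_{k-2}(N))$.*

*Proof.* For $k=2$, Lemma 2.2 gives
$$D_m(\varphi)\le4\,\mathbb E\,\nu_u\big(\{x:\ h_m\le|x-u|\le3h_m\}\big).$$
These sets are disjoint for different $m$. Hence $\sigma_2(N)\le8/N$.

Let $k\ge3$, and let $F\in\mathcal F_k$ have diagonal $\varphi$. For $z>t$, put
$$H_z(t)=F(t,\dots,t,z),\qquad s(t,z)=\frac{H_z(t)-\varphi(t)}{z-t}.$$
Then $|s|\le1$, and $|\partial_ts|\le2k/(z-t)$ almost everywhere. By (4), $s(t,\cdot)$ has total variation at most 1.

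Fix an integer $M\ge1$ and put $R=7^M$. For $t$ in the Cantor set, let $I_p$ be the interval of level $pM$ containing $t$. Set $z_p=\max I_p+|I_p|$ and $z_{-1}=1+R$. The points $z_p$ decrease, so the numbers $v_p(t)=s(t,z_p)-s(t,z_{p-1})$ satisfy $\sum_{p\ge0}|v_p(t)|\le1$.

Condition on $I_p$. This fixes $z_p$ and $z_{p-1}$, and for Cantor points $t\in I_p$,
$$\varphi(t)=H_{z_p}(t)-(z_p-t)\,s(t,z_{p-1})-(z_p-t)\,v_p(t).$$
We estimate the contribution of each term to the sum of $D_m$ over $pM\le m<(p+1)M$.

- The first term is the diagonal of a function in $\mathcal F_{k-1}$. After rescaling $I_p$ to $[0,1]$, it contributes at most $M\sigma_{k-1}(M)$.
- On $I_p$ we have $z_p-t\le2|I_p|$ and $z_{p-1}-t\ge R|I_p|$. So the derivative of the second term is within $6k/R$ of a constant, and this term contributes at most $24kM/R$.
- For the third term, $|S|\le(|I_p|/h_m)\sum_a|v_p(u^{m,a})|$. The factors $|I_p|/h_m$ sum to at most $R$. After averaging over $I_p$, the contribution is at most $4R\,\mathbb E|v_p(u)|$.

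Sum over $p$. Fewer than $M$ values of $m$ are left over, and $D_m(\varphi)\le4k$ for each of them. We obtain
$$\sigma_k(N)\le\sigma_{k-1}(M)+\frac{24k}{7^M}+\frac{4\cdot7^M+4kM}{N}.$$
With $M=\lfloor(\log N)/4\rfloor$, the last two terms are $O(N^{-1/3})$. The lemma follows by induction on $k$. □

### 4.2 A model function

**Lemma 4.2** *If $k\ge2$ and $(C_k)$ holds, there is a Lipschitz partially convex function $\Phi$ on $\mathbb R^k$ such that $\Phi(0)=0$ and $\Phi(t,\dots,t)\le-|t|\,\omega(|t|)$ for $|t|\le1$.*

*Proof.* Suppose that $k=2$. Let $B(x,y)=-xy$ on $[-1,1]^2$ and $B(x,y)=|x-y|-1$ elsewhere (see [1]). This function is convex and 1-Lipschitz in each variable, and $B(t,t)=-\min\{t^2,1\}$. Put
$$\Phi(x,y)=4\sum_{j\ge0}2^{-j}\omega(2^{-j})\,B(2^jx,2^jy). \tag{8}$$
It is Lipschitz by $(C_2)$. On the diagonal all terms are nonpositive, and the term with $|t|/2<2^{-j}\le|t|$ gives the required bound.

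Suppose now that $k\ge3$, and let $W=\{x:x_1\le\dots\le x_k\}$. It suffices to construct $\Phi_0$ on $W$ with the required diagonal values, such that $\Phi_0$ is convex and $L$-Lipschitz on all segments of $W$ parallel to an axis. Indeed, let $x^\uparrow$ be the increasing rearrangement of $x$, and put
$$\Phi(x)=\Phi_0(x^\uparrow)+L\sum_{i<j}|x_i-x_j|.$$
When one variable crosses others, the slope of the first term drops by at most $2L$, and that of the second rises by at least $2L$.

*Step 1: construction.* For $s\le t$, let $\gamma(s,t)=(1+s)_+(1-t)_+$. It takes values in $[0,1]$, its partial derivatives are bounded by 2, and $1-\gamma(s,t)\le3\max\{|s|,|t|\}$. For $2\le m\le k$ and $x\in W$, put
$$p_m(x)=1-\prod_{i=1}^{k-m+1}\big(1-\gamma(x_i,x_{i+m-1})\big),\qquad d_m(x)=\min_i\max\{|x_i|,|x_{i+m-1}|\}.$$
Then $0\le p_m\le1$ and $p_m(0)=1$, while $p_m(x)=0$ if $d_m(x)\ge1$.

Each variable occurs in at most two factors of the product. If $m<k$, two of the factors are at most $3d_{m+1}(x)$. Thus, almost everywhere along each segment,
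$$|\partial_lp_k|\le4,\qquad|\partial_lp_m|\le12\min\{1,d_{m+1}\}\quad(m<k). \tag{9}$$

For $j\ge j_0$, set
$$\theta_{k,j}=j^{-2},\qquad\theta_{m,j}=1/\ell_{k-m}(j)\quad(2\le m<k),\qquad\lambda_{m,j}=2^j\theta_{m,j}.$$
Take $j_0$ so large that $j^{-2}\le\theta_{m,j}\le1$, $\lambda_{m,j+1}\ge\frac32\lambda_{m,j}$ and $j^2\le2^{j/2}$ for $j\ge j_0$. Define
$$b_j(x)=\prod_{m=2}^kp_m(\lambda_{m,j}x),\qquad\Psi=\sum_{j\ge j_0}2^{-j}(b_j-1).$$

*Step 2: the Lipschitz bound.* Differentiate the product $b_j$ and use (9). The factors with $m=k$ contribute at most $4\sum j^{-2}$. For $m<k$, write $d=d_{m+1}(x)$. The factor with index $m+1$ vanishes unless $\lambda_{m+1,j}d<1$. So it suffices to bound, uniformly in $d$,
$$\sum_{j:\ \lambda_{m+1,j}d<1}\theta_{m,j}\min\{1,2^jd\}.$$
The terms with $2^jd\le1$ add up to at most 2. The other indices, if any, form an interval $[j_1,j_2]$ with
$$2^{j_2-j_1}<1/\theta_{m+1,j_2}\le j_2^2\le2^{j_2/2}.$$
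Hence $j_2\le2j_1$, and these terms add up to at most $\theta_{m,j_1}\big(1+2\log(1/\theta_{m+1,2j_1})\big)$. This is bounded, because $\log(1/\theta_{m+1,2j})=O(\ell_{k-m}(j))$.

*Step 3: convexity.* Let only $x_l$ vary. The function $b_j$ is a multiaffine polynomial in the quantities $\gamma(\lambda_{m,j}x_i,\lambda_{m,j}x_{i+m-1})\in[0,1]$, nondecreasing in each of them. These quantities are convex and piecewise affine in $x_l$, so all jumps of $\partial_lb_j$ are nonnegative.

Between jumps, $\partial_l^2b_j$ is a sum of cross terms. The mixed second derivatives of the polynomial lie in $[-1,1]$, and they are nonnegative for two quantities with different $m$. For each $m$, at most one quantity increases with $x_l$ and at most one decreases. A negative cross term must therefore pair an increasing quantity, of some order $m$, with a decreasing one, of some order $m'$.

Both derivatives can be nonzero only if $1<l<k$, $x_{l+1}<1/\lambda_{m,j}$ and $x_{l-1}>-1/\lambda_{m',j}$. Put $\mu_j=\min\{\lambda_{m,j},\lambda_{m',j}\}$. Then $\mu_j\le2/(x_{l+1}-x_{l-1})$, and the cross term multiplied by $2^{-j}$ is at least $-4\mu_j$.

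The numbers $\mu_j$ grow geometrically. So every partial sum of $\Psi$ satisfies, in the sense of distributions,
$$\partial_l^2\ge-\frac{C}{x_{l+1}-x_{l-1}}\quad(1<l<k),\qquad\partial_1^2\ge0,\qquad\partial_k^2\ge0.$$
With this constant $C$, put
$$\Phi_0(x)=\Psi(x)+C\sum_{l=2}^{k-1}\frac{(x_l-x_{l-1})^2}{x_{l+1}-x_{l-1}},$$
where $0/0=0$. Each added term is convex and Lipschitz on $W$ and vanishes on the diagonal. The $l$-th term compensates the negative part of $\partial_l^2\Psi$. Hence $\Phi_0$ is convex along the required segments.

*Step 4: the diagonal.* Clearly $\Phi_0(0)=0$. For $0<|t|\le1$, let $j>j_0$ be the least index with $\lambda_{2,j}|t|\ge1$. Then $b_j(t,\dots,t)=0$, so $\Phi_0(t,\dots,t)\le-2^{-j}$.

If $j=j_0+1$, this bound is a fixed negative number. Otherwise $|t|<1/\lambda_{2,j-1}\le2^{-(j-1)/2}$, and $(C_k)$ gives $\omega(|t|)\le C\theta_{2,j-1}$. Thus $|t|\,\omega(|t|)\le C2^{-j}$. A positive multiple of $\Phi_0$ therefore has the required diagonal values. □

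### 4.3 The thresholds

**Theorem 4.1** *Let $n\ge1$, $k\ge2$, and let $\omega$ be a modulus. The following are equivalent.*

*(i) The restriction to $K$ of every $\varphi\in C^{1,\omega}(\mathbb R^n)$ belongs to $\mathcal D_k$.*

*(ii) The restriction to $K$ of every $\varphi\in C^{1,\omega}(\mathbb R^n)$ belongs to $\mathcal G_k$.*

*(iii) Condition $(C_k)$ holds.*

*Proof.* The implication (i) ⇒ (ii) is clear.

(ii) ⇒ (iii). Let $\beta$ be smooth, supported in $[1/7,4/7]$ and equal to 1 on $[2/7,3/7]$. Summing over all construction intervals $I$ of the Cantor set, put
$$\psi_\omega(t)=\sum_I|I|\,\omega(|I|)\,\beta\Big(\frac{t-\min I}{|I|}\Big).$$
The derivative of the term with index $I$ is supported in two of the gaps removed from $I$, and different terms use different gaps. So $\psi_\omega$ is $C^1$, and $\psi_\omega'$ vanishes outside the gaps.

For $s,t$ in one gap of $I$, concavity of $\omega$ gives
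$$|\psi_\omega'(s)-\psi_\omega'(t)|\le C\,\omega(|I|)\,|s-t|/|I|\le C\,\omega(|s-t|).$$
For other pairs, pass through the endpoints of the gaps. Hence $x\mapsto\psi_\omega(x_1)$ belongs to $C^{1,\omega}(\mathbb R^n)$.

At the four points $u^{m,a}$, each level other than $m$ contributes the same value. Level $m$ contributes $7^{-m}\omega(7^{-m})$ at $u^{m,1}$ and zero at the other three points. So $D_m(\psi_\omega)=\frac74\omega(7^{-m})$. By (ii) and Lemmas 2.1 and 4.1,
$$\sum_{m<N}\omega(7^{-m})=O\big(N/\ell_{k-2}(N)\big).$$
For $k=2$, this is $(C_2)$. For $k\ge3$, it gives $\omega(7^{-N})=O(1/\ell_{k-2}(N))$, and $(C_k)$ follows by monotonicity.

(iii) ⇒ (i). Let $\varphi\in C^{1,\omega}(\mathbb R^n)$ with constant $A$, and take $\Phi$ from Lemma 4.2. For $v\in K$, define the partially convex function
$$g_v(x^1,\dots,x^k)=\varphi(v)+\Big\langle\nabla\varphi(v),\frac1k\sum_{i=1}^kx^i-v\Big\rangle+(nA+1)\sum_{l=1}^n\Phi(x^1_l-v_l,\dots,x^k_l-v_l). \tag{10}$$
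With $z=x-v$, concavity of $\omega$ yields
$$|\varphi(x)-\varphi(v)-\langle\nabla\varphi(v),z\rangle|\le A\|z\|\,\omega(\|z\|)\le nA\sum_l|z_l|\,\omega(|z_l|).$$
Therefore $g_v(x,\dots,x)\le\varphi(x)$ for $x\in K$, with equality exactly when $x=v$. The function $g=\max_{v\in K}g_v$ is finite and partially convex, and its diagonal equals $\varphi$ on $K$. □

Ignoring a block shows that $\mathcal D_k\subset\mathcal D_{k+1}$ and $\mathcal G_k\subset\mathcal G_{k+1}$. All these inclusions are strict.

**Corollary 4.1** *For every $n\ge1$ and $k\ge1$, some $C^1$ function belongs to $\mathcal D_{k+1}$ but not to $\mathcal G_k$. Moreover, some $C^1$ function belongs to no $\mathcal G_k$.*

*Proof.* In each case we use $\psi_\omega(x_1)$.

For $k=1$, take $\omega(r)=\sqrt r$, which satisfies $(C_2)$. The variation of $\psi_\omega'$ is a positive multiple of $\sum_m4^m7^{-m/2}=\infty$, so $\psi_\omega$ is not DC.

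For $k\ge2$, take a modulus $\omega_k\le1$ equal to $1/\ell_k(1/r)$ near 0. It satisfies $(C_{k+1})$ and violates $(C_k)$.

Finally, the modulus $\sum_{k\ge2}2^{-k}\omega_k$ violates every $(C_k)$. □

**Remark 4.1** Theorem 4.1 concerns whole smoothness classes. An intrinsic test for an individual function, and the equality of the two classes of diagonals, are proved here only for $n=1$ and $k=2$.

## 5 Application to the alternating DC algorithm

A block representation could create weak critical points unrelated to the original problem. For two blocks, this can be avoided in the whole range of Theorem 4.1.

Consider a program $\min\{G(x,y):(x,y)\in K\times K\}$ with $G$ finite and partially convex, and take the second DC component to be zero. Its weak critical points are the points at which $G$ is minimal over $K$ in each block separately. The algorithm ADCA of [8] becomes
$$x_{p+1}\in\operatorname*{argmin}_{x\in K}G(x,y_p),\qquad y_{p+1}\in\operatorname*{argmin}_{y\in K}G(x_{p+1},y). \tag{11}$$
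Call $v\in K$ *stationary* for $\varphi$ if $\langle\nabla\varphi(v),x-v\rangle\ge0$ for all $x\in K$.

**Corollary 5.1** *Let $\varphi\in C^{1,\omega}(\mathbb R^n)$, where $\omega$ satisfies $(C_2)$. There is a finite function $G$, strongly convex in each block, with the following properties.*

*(i) $G(x,x)=\varphi(x)$ on $K$, and $\min_{K\times K}G=\min_K\varphi$.*

*(ii) The weak critical points of $G$ on $K\times K$ are exactly the pairs $(v,v)$ with $v$ stationary for $\varphi$.*

*(iii) Every cluster point of (11) is such a pair.*

*Proof.* Use (8) in (10), and put
$$G(x,y)=\max_{v\in K}g_v(x,y)+A\int_0^{\|x-y\|}\omega(r)\,dr+\|x-y\|^2.$$
This function is symmetric and strongly convex in each block. Since $B(s,0)=(|s|-1)_+$, condition $(C_2)$ gives $0\le\Phi(s,0)=o(|s|)$. Choosing $v=x$ in the maximum, we obtain
$$G(x,y)\ge\tfrac12\big(\varphi(x)+\varphi(y)\big)+\|x-y\|^2\qquad(x,y\in K). \tag{12}$$
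Together with $G(x,x)=\varphi(x)$, this proves (i).

At a weak critical point, $G(x,y)\le\min\{\varphi(x),\varphi(y)\}$, so $x=y$ by (12). At $(v,v)$, the only active index in the maximum is $v$, and $g_v(\cdot,v)$ has gradient $\nabla\varphi(v)/2$ there. The subdifferential of a maximum of finite convex functions, depending continuously on a compact index, is the convex hull of the active subdifferentials [5, Theorem VI.4.4.2]. Hence $\partial_xG(v,v)=\partial_yG(v,v)=\{\nabla\varphi(v)/2\}$, which proves (ii).

Each half-step of (11) decreases $G$ by at least the squared length of that step. So the steps tend to zero. Passing to the limit in the two minimizations along a convergent subsequence shows that its limit is weakly critical. This proves (iii). □

Corollary 5.1 covers every objective with a Hölder gradient, including those that have no DC decomposition. It is an existence statement: evaluating $G$ requires a maximization over $K$, and no claim of computational efficiency is made.
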